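# How Much Can Re-solving Gain? A Sharp Large-Capacity Competitive Ratio for Online Matching with Multi-resource Requests

Claude

*Autonomous unpublished manuscript*

We study edge-weighted online matching with general capacities, multi-unit demands and known i.i.d. arrivals. Every capacity is at least $k$ times any demand placed on it. A request uses at most $W$ resources, earns a separate reward from each, and may be served on a subset of them. Sampling from a linear program that is solved only once can lose a fraction $(1+o(1))/\sqrt{2\pi k}$ of the offline optimum. For $W=o(\sqrt k)$, we give a re-solving algorithm that loses at most $(\sigma^*+o(1))/\sqrt{2\pi k}$, where $\sigma^*=0.4737\ldots$ is the positive root of $1-2\sigma=e^{-2-2\sigma}$. The bound is uniform over the network, the rewards, the arrival probabilities and the horizon. If also $W\to\infty$, however slowly, no online algorithm has a better constant. For $W=1$, the model of Wang, Yan and Bei, the optimal worst-case loss lies between $0.157/\sqrt k$ and $0.190/\sqrt k$ for all large $k$.

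*Key words*: online matching, re-solving heuristic, competitive ratio, prophet inequality

## 1. Introduction

A platform holds non-replenishable resources and receives requests drawn independently from a known distribution. Each request must be assigned or rejected on arrival. An assignment consumes capacity and earns a reward that depends on the request and the resource. Two kinds of application motivate our model.

**Group Bookings and Single-Warehouse Fulfillment.** A party books several places on one service, or an order ships from one warehouse. The request takes several units of a single resource and cannot be divided. This is the model of Wang, Yan and Bei (2022).

**Multi-slot Advertising and Split Shipments.** A page shows ads from several distinct advertisers, or the items of an order ship from several warehouses. The request uses a few resources and earns a reward from each.

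The standard method solves a linear program (LP) for the expected demand and re-solves it as capacity is consumed. Wang, Yan and Bei asked whether re-solving improves the competitive ratio. They showed that it helps on one instance and can hurt on another, and they raised a general lower bound by choosing the re-solving times. As they point out, a better lower bound need not mean a better worst case.

We ask how much of the worst-case loss can be recovered by re-solving, or by any online method, when capacities are large.

**Our Contribution**

Let every capacity be at least $k$ times the demands placed on it, and let each request use at most $W$ resources. Define $\sigma(t)\in[0,\frac12)$ by
$$-\sigma(t)-\tfrac12\ln(1-2\sigma(t))=t,\qquad\text{so that}\qquad (\sigma^2)'=1-2\sigma,\quad\sigma(0)=0. \tag{1}$$
Put
$$\sigma^*=\sigma(1)=0.47376\ldots,\qquad c^*=\sigma^*/\sqrt{2\pi}=0.18900\ldots$$
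Without re-solving, the loss can be $0.3989\ldots/\sqrt k$ to first order. Our **main results** are as follows.

1. For $W=o(\sqrt k)$, a re-solving algorithm has competitive ratio at least $1-(c^*+o(1))/\sqrt k$ (Theorem 1). The error term does not depend on the number of resources or types, the rewards, the arrival probabilities or the horizon. No nondegeneracy is assumed.
2. For fixed $W$, no online algorithm guarantees more than $1-(c^*-W^{-1/2}-o(1))/\sqrt k$, even with unit rewards (Theorem 2). Hence $c^*$ is the exact constant whenever $W\to\infty$ and $W=o(\sqrt k)$.
3. For $W=1$, the optimal constant lies between $0.157$ and $c^*$. We do not determine it exactly.
4. Some restriction on $W$ is necessary. Without one, no online algorithm improves the constant $1/\sqrt{2\pi}$ (Proposition 3).

These results concern large capacities and give no improvement for small $k$.

The main idea is a different right-hand side in the re-solved LP. Classical re-solving divides the excess consumption by the remaining time. We divide it by $\sigma(t)$, its normalized standard deviation. The capacities passed to the LP then fluctuate as much as the demand faced by the offline optimum, so the corrections cost nothing to first order against that benchmark.

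Section 2 discusses earlier work, and Section 3 defines the model. Section 4 presents the algorithm and the impossibility results. Section 5 refines the guarantee using the demand distribution, and Section 6 concludes. Proofs are in the Appendix.

## 2. Literature Review

For unit capacities, Dütting, Feldman and Molina (2026) proved that the optimal ratio for unweighted matching with Poisson arrivals is $1-e^{1-e}$, matching a bound of Chierichetti et al. (2025). Xu (2026) attains it by recomputing a balanced flow. Dütting et al. use an exact identity that exchanges random unit-demand arrivals for independent exponential capacities. Our Lemma 2 follows their idea of moving the randomness to the capacities. It is approximate, but it covers multi-unit and multi-resource requests, for which the capacity noise is correlated. Like the instance of Chierichetti et al., our Instance 1 has just enough flexibility for a nearly perfect offline solution.

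For many resources with large capacities, the best guarantee we know of is $1-(1+o(1))/\sqrt{2\pi k}$. See Devanur, Sivan and Azar (2012) for AdWords, and Stein, Truong and Wang (2020) for indivisible requests with rewards equal to demands. That constant is optimal against the LP value, so any improvement must use the offline optimum itself.

For one resource and unit demands, Brustle, Perez-Salazar and Verdugo (2025) obtain guarantees against the offline optimum from nonlinear differential systems. For unrestricted demand sizes, Jiang, Ma and Zhang (2022) give the ratio $1/(3+e^{-2})$.

### 2.1. Re-solving Heuristic

When a fixed instance is scaled by $k$, suitable re-solving policies have regret $o(\sqrt k)$ (Reiman and Wang 2008) and even $O(1)$ (Bumpensanti and Wang 2020, Vera and Banerjee 2021). These bounds depend on the instance. The dependence cannot be removed even for one resource (Arlotto and Gurvich 2019), so they do not determine a worst-case ratio.

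We borrow three tools from other areas:

- the Laplace noise of differential privacy (Dwork et al. 2006);
- Gaussian interpolation from Stein's method (Röllin 2013);
- the linear feedback of the self-balancing walk (Alweiss, Liu and Sawhney 2021).

## 3. Model

There are a finite set $U$ of resources with capacities $c_u$, a finite set $V$ of request types, and $T$ rounds. The type $v_t$ in round $t$ equals $v$ with known probability $p_v>0$, independently across rounds.

Each type has a finite menu of *options*. Option $o$ demands $d_u(o)\ge0$ units of resource $u$ and earns $w_u(o)\ge0$ from it, with $w_u(o)=0$ if $d_u(o)=0$. Its reward is $w(o)=\sum_u w_u(o)$. Menus are closed under *deleting* a resource from an option, which sets that demand and that reward to zero. In particular, every menu contains rejection. An online algorithm picks one option per request, irrevocably and within the capacities.

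Two parameters describe an instance.

- $k\ge1$: every option satisfies $d_u(o)\le c_u/k$ for all $u$.
- $W\ge1$, the *width*: every option uses at most $W$ resources.

The model of Wang, Yan and Bei has $W=1$. We rescale each resource so that $c_u=k$ and $d_u(o)\le1$.

**LP formulation.** A *plan* $y$ assigns to each type $v$ a distribution $y_v$ on its menu. Its load and rewards are
$$\ell(y)=T\sum_{v,o}p_vy_v(o)d(o),\qquad w_u(y)=T\sum_{v,o}p_vy_v(o)w_u(o),\qquad w(y)=\sum_u w_u(y).$$
Let
$$\mathrm{OPT}=\max\{w(y):\ \ell(y)\le k\mathbf 1\}. \tag{2}$$
Fix an optimal plan $y^*$. We use the following notation.

- $\ell^*=\ell(y^*)$ and $r_u=w_u(y^*)/k$, so that $\sum_ur_u=\mathrm{OPT}/k$.
- $o_t^*$: the *default option* of round $t$, drawn from $y^*_{v_t}$.
- $Y_t=d(o_t^*)-\ell^*/T$. These vectors are i.i.d. and centered.
- $\xi=\sum_{t\le T}Y_t$ and $\nu_u^2=\operatorname{Var}\xi_u$. Since $d_u\le1$, we have $\nu_u^2\le k$.

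**Competitive Ratio Analysis.** Let OFF be the best reward achievable with the whole sequence known in advance. An algorithm's competitive ratio is $\mathrm{CR}=\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OFF}]$. Let $\rho(k,W)$ be the infimum, over instances with parameters $k$ and $W$, of the best ratio of any online algorithm.

**PROPOSITION 1.** $(1-3/\sqrt k)\,\mathrm{OPT}\le\mathbb E[\mathrm{OFF}]\le\mathrm{OPT}$.

## 4. Randomized Algorithms

### 4.1. Sampling without Re-solving

A *static* algorithm samples every option from one fixed plan and deletes the resources that do not fit. The next statement is the analogue, for capacity $k$, of Theorem 2 of Wang, Yan and Bei.

**PROPOSITION 2.** *For integer $k$, static algorithms cannot guarantee more than*
$$\frac{\mathbb E\min\{\mathrm{Poisson}(k),k\}}{k}=1-\frac{1+o(1)}{\sqrt{2\pi k}},$$
*even when $W=1$.*

Our algorithm ends with a short static phase. The following lemma shows that excess consumption is charged in that phase at the average rate $r_u$. We call an option *intended* before any deletion is applied.

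**LEMMA 1.** *Suppose that after round $t_0$ the intended option is the default, and a resource is deleted only if it does not fit. Let $\Lambda_u(t)$ be the total intended demand on $u$ through round $t$. Suppose random variables $J_u$ satisfy $\Lambda_u(t)\le kt/T+J_u$ for $t_0\le t<T$. Then deletions after round $t_0$ cost at most $\sum_ur_u\mathbb E(J_u+1)^+$ in expectation.*

### 4.2. Re-solving Heuristic

If $T\le k$, capacities never bind and the defaults are optimal. Assume $T>k$, and fix an integer $K$ with
$$K\ge4,\qquad WK^7\le\sqrt k. \tag{3}$$
In this subsection and its proofs, $O(\cdot)$ hides only absolute constants. Set
$$\varepsilon=K^{-2},\quad q=1-\varepsilon,\quad \kappa=K^4/k,\quad m=\lfloor(1-4\varepsilon)T/K\rfloor,\quad h=m/T.$$
The horizon consists of $K$ epochs of $m$ rounds, followed by a static phase. By (3),
$$\frac1{2K}\le h\le\frac1K,\qquad 4\varepsilon\le1-Kh\le5\varepsilon. \tag{4}$$

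**4.2.1. What to re-solve.** For $z\in\mathbb R^U$, define
$$\mathrm{OPT}'(z)=\max\Big\{w(y)-\sum_ur_u\big(\ell_u(y)-z_u\big)^+:\ \ell(y)\le(1+\varepsilon)k\mathbf 1\Big\}. \tag{5}$$
This is an LP with soft capacities $z$. Its value is $r_u$-Lipschitz in $z_u$. Every feasible plan has $w(y)\le(1+\varepsilon)\mathrm{OPT}$, as one sees by mixing it with rejection.

Subtracting the noise of the defaults from the capacities gives an approximate upper bound on the offline optimum.

**LEMMA 2.** $\mathbb E[\mathrm{OPT}'(k\mathbf 1-\xi)]\ge\mathbb E[\mathrm{OFF}]-O\big(\mathrm{OPT}/(K\sqrt k)\big)$.

An online algorithm does not know $\xi$. It can use instead a weighted sum of the noise observed so far, with the same covariance.

**LEMMA 3.** *Let $f:\mathbb R^U\to\mathbb R$ satisfy $|f(x)-f(x')|\le\sum_ua_u|x_u-x_u'|$. Let $\gamma_1,\dots,\gamma_T$ be constants with $\sum_t\gamma_t^2=T$ and $|\gamma_t|\le\Gamma$. If $G$ is centered Gaussian with the covariance of $\xi$, then*
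$$\Big|\mathbb Ef\Big(\sum_t\gamma_tY_t\Big)-\mathbb Ef(G)\Big|\le14(\Gamma Wk)^{1/3}\sum_ua_u.$$

**4.2.2. How to follow the new solution.** The re-solved plan may be far from $y^*$, so sampling from it directly would change the covariance of the noise. We therefore keep drawing defaults and treat the new plan as a proposal to switch. A feedback vector $M$ cancels most of the noise caused by the switches.

Let $\sigma_0=0$, $\sigma_1=\sqrt h$, and $\sigma_{i+1}^2=(\sigma_i-qh)^2+h$ for $i\ge1$.

**Algorithm 1: Normalized Re-solving $(K)$**

1. Solve (2). Set $X_0=0\in\mathbb R^U$, with the convention $X_0/\sigma_0=0$.
2. For each epoch $i=0,\dots,K-1$:
   - Solve (5) at $z^i=k\mathbf 1-X_i/\sigma_i$, obtaining a plan $y^i$. Set $\mu=(\ell(y^i)-\ell^*)/T$ and $M=0$.
   - In each round $t$ of the epoch:
     - Draw the default $o_t^*$ and a proposal $o_t'\sim y^i_{v_t}$. Put $\delta_t=d(o_t')-d(o_t^*)$.
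     - Put $\alpha_t=q-\kappa\langle\delta_t,M\rangle$, and let $\hat\alpha_t$ be its projection onto $[1-2\varepsilon,1]$.
     - Intend $o_t'$ with probability $\hat\alpha_t$, and $o_t^*$ otherwise.
     - Update $M\leftarrow M+\alpha_t\delta_t-q\mu$.
     - Delete each resource whose intended demand in earlier rounds of this epoch exceeds $(1+4\varepsilon)hk-1$. Serve the rest.
   - Set $X_{i+1}=X_i-qhX_i/\sigma_i+N_i$, where $N_i$ is the sum of $Y_t$ over the epoch.
3. In the remaining rounds, serve the default, deleting the resources that do not fit.

The epochs consume at most $K(1+4\varepsilon)hk\le k$ units of each resource, so the algorithm is feasible.

**LEMMA 4.** *(a) The expected reward collected in the epochs is at least*
$$h\sum_{i<K}\mathbb E\big[q\,w(y^i)+\varepsilon\,\mathrm{OPT}\big]-O\big(\mathrm{OPT}/(K\sqrt k)\big).$$
*(b) The total intended demand in the epochs equals*
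$$\sum_{i<K}\big[h\big(q\,\ell(y^i)+\varepsilon\ell^*\big)+N_i\big]+\mathcal E,$$
*where $\mathbb E|\mathcal E_u|=O(\sqrt k/K)$ for every $u$.*

**4.2.3. Re-solving more than halves the worst-case loss.** What remains uncorrected is $X_K$. The recursion for its variance is a discretization of (1).

**LEMMA 5.** $\sigma_K\le\sigma^*+4/K$.

**THEOREM 1.** *There is an absolute constant $C$ such that, whenever (3) holds, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{ALG}]\ge\mathbb E[\mathrm{OFF}]-c^*\sum_ur_u\nu_u-\frac{C\cdot\mathrm{OPT}}{K\sqrt k} \tag{6}$$
*and*
$$\mathrm{CR}\ge1-\frac{c^*+C/K}{\sqrt k}.$$

The algorithm solves $K+1$ LPs. If $W=o(\sqrt k)$, the choice $K=\lfloor(k/W^2)^{1/14}\rfloor$ gives the ratio $1-(c^*+o(1))/\sqrt k$.

### 4.3. Quality of the Re-solving Heuristic

We use two instances. Both have $n$ resources of integer capacity $k$, horizon $T=k^2$, and unit demand and reward on every resource used. The *rate* of a type is $Tp_v$. The remaining probability goes to a type that can only be rejected. We fix $n$ and let $k\to\infty$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density.

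**INSTANCE 1.** *Let $g_j=n\int_{(j-1)/n}^{j/n}\Phi^{-1}(x)\,dx$ for $j=1,\dots,n$.*

- *Each resource has a private type of rate $k+g_1\sqrt k$.*
- *For $d=1,\dots,n-1$, one type may use any set of at most $d$ resources. Its rate is $(g_{n-d+1}-g_{n-d})\sqrt k$.*

**INSTANCE 2.** *Let $A=4/\sqrt{2\pi}$ and $g_j=A(2j-n-1)/n$.*

- *Each resource has a private type of rate $k+g_1\sqrt k$.*
- *For each pair of resources, one type may use either member of the pair. Its rate is $2A\sqrt k/n$.*

Instance 1 has width at most $n$, and Instance 2 has width one. In both, the expected total demand is $nk$.

**LEMMA 6.** *On either instance, every online algorithm has*
$$\mathbb E[\mathrm{ALG}]\le nk-(c^*-o(1))\,n\sqrt k,$$
*where the $o(1)$ term does not depend on the algorithm.*

**LEMMA 7.** *We have $\mathbb E[\mathrm{OFF}]\ge nk-(e_n+o(1))\,n\sqrt k$, where $e_n=n^{-1/2}$ for Instance 1 and $e_n=0.0319+\sqrt{\pi/n}$ for Instance 2.*

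**THEOREM 2 (Upper Bound).** *For every fixed $W$,*
$$\liminf_{k\to\infty}\sqrt k\,\big(1-\rho(k,W)\big)\ge\max\{c^*-W^{-1/2},\ 0.1571\}.$$

Since $\rho$ is nonincreasing in $W$, the two theorems give the exact constant.

**COROLLARY 1.** *If $W_k\to\infty$ and $W_k=o(\sqrt k)$, then*
$$\rho(k,W_k)=1-\frac{\sigma^*+o(1)}{\sqrt{2\pi k}}.$$

With unrestricted width, the gain disappears. The construction adapts the hidden-group idea of Babaioff, Immorlica and Kleinberg (2007).

**PROPOSITION 3.** *For integer $k$, $\ \inf_W\rho(k,W)\le\mathbb E\min\{\mathrm{Poisson}(k),k\}/k$.*

## 5. The Role of the Demand Distribution

Wang, Yan and Bei also examine whether the largest demand can be replaced by an average. Inequality (6) permits this in the leading term.

Work in the original units. For a resource used by $y^*$, let
$$\bar d_u=\frac{\mathbb E[d_u(o_1^*)^2]}{\mathbb E[d_u(o_1^*)]}$$
be its size-biased mean demand. Its total default demand has variance at most $\bar d_uc_u$, so $\nu_u/k\le\sqrt{\bar d_u/c_u}$. Under (3), the leading loss in (6) is therefore at most
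$$c^*\sum_uw_u(y^*)\sqrt{\bar d_u/c_u}.$$
The largest demand enters only through condition (3) and the remainder term.

## 6. Conclusions

With large capacities and width $o(\sqrt k)$, re-solving reduces the worst-case loss of static sampling to at most $47.4\%$ of its value, to first order. When the width also grows, no online algorithm does better. Two questions remain open. One is the exact constant at a fixed width, which for $W=1$ we have only confined to $[0.157,0.190]$. The other is the width at which re-solving stops helping.

## Appendix. Proofs

### A. Proofs of Sections 3 and 4.1

**Proof of Lemma 1.** Resource $u$ can be deleted in round $t>t_0$ only if $\Lambda_u(t-1)>k-1$. This event is independent of $o_t^*$, and $\mathbb E[w_u(o_t^*)]=kr_u/T$. The event implies $T-t+1<T(J_u+1)/k$, so it occurs in at most $T(J_u+1)^+/k$ rounds. Summing over $t$ and $u$ gives the claim. □

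**Proof of Proposition 1.** The expected frequencies of the offline options form a feasible plan for (2), which gives the upper bound.

For the lower bound, use the defaults throughout. Their expected intended reward is OPT. Apply Lemma 1 with $t_0=0$ and $J_u=\max_{0\le t\le T}\sum_{s\le t}Y_{s,u}$. Doob's inequality gives $\mathbb EJ_u\le2\sqrt k$. The loss is at most $(2\sqrt k+1)\mathrm{OPT}/k\le3\,\mathrm{OPT}/\sqrt k$. □

**Proof of Proposition 2.** Take $n$ resources, $T=nk$, and one type that may use any one resource with unit demand and reward. Then $\mathrm{OFF}=nk$.

A static plan that chooses $u$ with probability $y_u$ earns $\sum_u\mathbb E\min\{\mathrm{Bin}(T,y_u),k\}$. Each term is increasing and concave in $y_u$, because its derivative is $T\,\mathbb P(\mathrm{Bin}(T-1,y_u)<k)$. Hence $y_u=1/n$ is optimal. Let $n\to\infty$. The limiting ratio is $1-e^{-k}k^k/k!$, and Stirling's formula gives the expansion. □

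### B. Proofs of Section 4.2

**Proof of Lemma 2.** Let $L=2W/\varepsilon$. Let $\zeta$ have independent coordinates with density $e^{-|x|/L}/(2L)$, independent of everything else, and put $Z=\xi+\zeta$.

Changing the pair $(v_t,o_t^*)$ in one round moves $\xi$ by at most $2W$ in the $\ell_1$ norm. The other rounds are independent of this pair. So the conditional densities of $Z$ given any two values of the pair differ by a factor of at most $e^{\varepsilon}$.

Let $n_{v,o}$ be the conditional expectation, given $Z$, of the number of rounds with type $v$ and default $o$. Bayes' rule and $e^{-\varepsilon}\ge q$ give
$$q\,Tp_vy_v^*(o)\le n_{v,o}\le q^{-1}Tp_vy_v^*(o). \tag{7}$$
Define $\hat n_{v,o}$ in the same way, with the option of an offline optimum in place of the default. Set
$$y_v(o)=y_v^*(o)+\frac{q(\hat n_{v,o}-n_{v,o})}{Tp_v}.$$
These numbers are nonnegative by (7). They sum to one over $o$, since $\sum_o\hat n_{v,o}=\sum_on_{v,o}$. Thus $y$ is a plan that depends on $Z$.

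The offline load is at most $k\mathbf 1$, and $\sum_{v,o}n_{v,o}d(o)=\ell^*+\mathbb E[\xi\mid Z]$. Therefore
$$\ell(y)\le\varepsilon\ell^*+qk\mathbf 1-q\,\mathbb E[\xi\mid Z]\le k\mathbf 1-q\,\mathbb E[\xi\mid Z]. \tag{8}$$
The lower bound in (7) gives $\mathbb E[\xi\mid Z]\ge-\varepsilon\ell^*$, so $y$ is always feasible for (5). Moreover,
$$\mathbb E[w(y)]=\varepsilon\,\mathrm{OPT}+q\,\mathbb E[\mathrm{OFF}]\ge\mathbb E[\mathrm{OFF}].$$

By (8), the penalty of $y$ at $z=k\mathbf 1-\xi$ is at most $\sum_ur_u|\xi_u-q\,\mathbb E[\xi_u\mid Z]|$. Conditional expectation minimizes mean squared error, so
$$\|\xi_u-\mathbb E[\xi_u\mid Z]\|_2\le\|\xi_u-Z_u\|_2=\sqrt2L.$$
The expected penalty is thus at most $(\varepsilon\sqrt k+\sqrt2L)\,\mathrm{OPT}/k$. By (3), this is $O(\mathrm{OPT}/(K\sqrt k))$. □

**Proof of Lemma 3.** Write $\bar a=\sum_ua_u$. For $b>0$, let $f_b(x)=\mathbb Ef(x+bN)$, where $N$ is standard normal in $\mathbb R^U$. Then $|f-f_b|\le b\bar a$. Gaussian integration by parts gives
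$$D^3f_b(x)[e,e',e'']=b^{-2}\,\mathbb E\Big[\langle e,\nabla f(x+bN)\rangle\big(\langle e',N\rangle\langle e'',N\rangle-\langle e',e''\rangle\big)\Big].$$
Hence
$$|D^3f_b(x)[e,e',e'']|\le2b^{-2}\Big(\sum_ua_u|e_u|\Big)\|e'\|_2\|e''\|_2. \tag{9}$$
We also have $\|Y_t\|_2^2\le4W$ and $\mathbb E|Y_{t,u}|\le2k/T$.

Take $G$ independent of the $Y_t$, and let $H_s=\sqrt s\sum_t\gamma_tY_t+\sqrt{1-s}\,G$. Let $Y'$ be a further independent copy of $Y_1$. Since $\operatorname{Cov}G=\sum_t\gamma_t^2\operatorname{Cov}Y'$, integration by parts gives, for $0<s<1$,
$$\frac{d}{ds}\mathbb Ef_b(H_s)=\frac12\sum_t\Big(\frac{\gamma_t}{\sqrt s}\,\mathbb E\langle Y_t,\nabla f_b(H_s)\rangle-\gamma_t^2\,\mathbb E\,D^2f_b(H_s)[Y',Y']\Big).$$

Expand the $t$th summand around $H_s-\sqrt s\gamma_tY_t$, which is independent of $Y_t$. The gradient term has mean zero, and the two Hessian terms cancel. By (9), the two remainders together are at most
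$$\Big(\frac12+1\Big)|\gamma_t|^3\cdot2b^{-2}\cdot4W\cdot\frac{2k\bar a}{T}.$$
As $\sum_t|\gamma_t|^3\le\Gamma T$, the derivative is at most $12\Gamma Wk\bar a/b^2$ in absolute value. The total error is at most $(2b+12\Gamma Wk/b^2)\bar a$. Take $b=(\Gamma Wk)^{1/3}$. □

**Proof of Lemma 4.** Condition on the history before epoch $i$. Within the epoch, the pairs $(o_t^*,o_t')$ are then i.i.d., and
$$\mathbb E\delta_t=\mu,\qquad\|\delta_t\|_2^2\le2W\le1/\kappa,\qquad|\delta_{t,u}|\le1,\qquad\mathbb E|\delta_{t,u}|\le3k/T.$$

*The feedback vector stays small.* Its update can be written as
$$M\leftarrow(I-\kappa\delta_t\delta_t^\top)M+q(\delta_t-\mu).$$
We claim that $\mathbb EM=0$ and $\mathbb E[MM^\top]\preceq I/\kappa$ throughout the epoch. Both hold initially. Since $\delta_t$ is independent of the current $M$, the mean stays zero and the cross terms in the second moment vanish. The new second moment is at most
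$$\kappa^{-1}\mathbb E(I-\kappa\delta_t\delta_t^\top)^2+\mathbb E[\delta_t\delta_t^\top]=\kappa^{-1}I-\mathbb E\big[(1-\kappa\|\delta_t\|_2^2)\delta_t\delta_t^\top\big]\preceq\kappa^{-1}I.$$
This proves the claim. Using $(|x|-\varepsilon)^+\le x^2/(4\varepsilon)$, we obtain
$$\mathbb E[\alpha_t\mid o_t^*,o_t']=q,\qquad\mathbb E\big[|\hat\alpha_t-\alpha_t|\,\big|\,o_t^*,o_t'\big]\le\beta:=\frac{\kappa W}{2\varepsilon}\le\frac1{2K\sqrt k}. \tag{10}$$

*Part (a).* We have $w(y^i)+\mathrm{OPT}\le3\,\mathrm{OPT}$. By (10), the expected intended reward in a round is therefore at least
$$\big(q\,w(y^i)+\varepsilon\,\mathrm{OPT}-3\beta\,\mathrm{OPT}\big)/T.$$

It remains to bound the deletions. The default is intended with probability at most $2\varepsilon$. So, given the earlier rounds, the intended demand on $u$ has mean and variance at most $(1+3\varepsilon)k/T$. Deleting $u$ in round $t$ requires the associated martingale to exceed $\varepsilon hk-1\ge\varepsilon hk/2$ after round $t-1$. By Chebyshev's inequality, this has probability at most
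$$\frac{8}{\varepsilon^2hk}\le\frac{16K^5}{k}\le\frac{16}{K\sqrt k}.$$
The event is independent of $(o_t^*,o_t')$, and the deletion costs at most $w_u(o_t^*)+w_u(o_t')$. Summing over resources, rounds and epochs proves (a).

*Part (b).* Let $B_t$ indicate that the proposal is intended. The intended demand is $d(o_t^*)+B_t\delta_t$. Over epoch $i$ we have $\sum_t\alpha_t\delta_t=qh(\ell(y^i)-\ell^*)+M^i$, where $M^i$ is the final value of $M$. So the stated identity holds with
$$\mathcal E=\sum_{i<K}M^i+\sum_{t\le Km}(\hat\alpha_t-\alpha_t)\delta_t+\sum_{t\le Km}(B_t-\hat\alpha_t)\delta_t.$$
In each coordinate, the first two sums have expected absolute values at most $K/\sqrt\kappa$ and $3\beta k$. The third is a martingale. Since $\hat\alpha_t(1-\hat\alpha_t)\le2\varepsilon$, its standard deviation is at most $\sqrt{6\varepsilon k}$. All three bounds are $O(\sqrt k/K)$. □

**Proof of Lemma 5.** The function $F(x)=((\sqrt x-qh)^+)^2+h$ is nondecreasing and 1-Lipschitz on $[0,\infty)$. Since $\sigma_i\ge\sqrt h\ge qh$ for $i\ge1$, we have $\sigma_{i+1}^2=F(\sigma_i^2)$ for all $i\ge0$.

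Put $a=\sigma(ih)$ and $b=\sigma((i+1)h)$. Equation (1) gives $b^2\ge a^2+h(1-2b)$. Using $a\le\frac12$,
$$F(a^2)\le a^2+h(1-2a)+\varepsilon h+h^2\le b^2+2h(b-a)+\varepsilon h+h^2.$$
So $(\sigma_i^2-\sigma(ih)^2)^+$ grows by at most $2h(b-a)+\varepsilon h+h^2$ in step $i$. Summing gives
$$\sigma_K^2\le(\sigma^*)^2+2h+\varepsilon\le(\sigma^*)^2+3/K,$$
which implies the claim. □

**Proof of Theorem 1.** For $i\ge1$, the update multiplies $X_i$ by $1-qh/\sigma_i\in[0,1]$. By induction, $X_i$ is a combination of the $Y_t$ with deterministic coefficients in $[0,1]$ whose squares sum to $T\sigma_i^2$. Thus Lemma 3 applies to $X_i/\sigma_i$ with $\Gamma=\sqrt{2K}$. By (3), $(\Gamma Wk)^{1/3}=O(\sqrt k/K)$.

Apply Lemma 3 with $f(x)=\mathrm{OPT}'(k\mathbf 1-x)$, once to $X_i/\sigma_i$ and once to $\xi$. Together with Lemma 2, this gives
$$\mathbb E[\mathrm{OPT}'(z^i)]\ge\mathbb E[\mathrm{OFF}]-O\big(\mathrm{OPT}/(K\sqrt k)\big). \tag{11}$$
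The same holds for $i=0$, because $\mathrm{OPT}'(k\mathbf 1)\ge\mathrm{OPT}$. Lemma 3 with $f(x)=x_u^+$, together with Lemma 5, gives
$$\mathbb E[X_{K,u}^+]\le c^*\nu_u+O(\sqrt k/K). \tag{12}$$

Let $e^i=(\ell(y^i)-z^i)^+$, so that $\ell(y^i)\le k\mathbf 1-X_i/\sigma_i+e^i$. The update rule gives $\sum_{i<K}(N_i-qhX_i/\sigma_i)=X_K$. By Lemma 4(b), the hypothesis of Lemma 1 holds with $t_0=Km$ and
$$J_u=X_{K,u}+qh\sum_{i<K}e^i_u+\mathcal E_u+\max_{Km\le t\le T}\ \sum_{Km<s\le t}Y_{s,u}.$$
By (4) and Doob's inequality, the last term has mean at most $2\sqrt{5\varepsilon k}=O(\sqrt k/K)$. By Lemma 1 and (12), the static phase therefore earns at least
$$(1-Kh)\,\mathrm{OPT}-c^*\sum_ur_u\nu_u-qh\sum_{i<K}\mathbb E\langle r,e^i\rangle-O\big(\mathrm{OPT}/(K\sqrt k)\big).$$

Add Lemma 4(a), and use $w(y^i)-\langle r,e^i\rangle=\mathrm{OPT}'(z^i)$. This yields
$$\mathbb E[\mathrm{ALG}]\ge qh\sum_{i<K}\mathbb E[\mathrm{OPT}'(z^i)]+(1-qKh)\,\mathrm{OPT}-c^*\sum_ur_u\nu_u-O\big(\mathrm{OPT}/(K\sqrt k)\big).$$
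Now (11) and $\mathrm{OPT}\ge\mathbb E[\mathrm{OFF}]$ give (6).

Finally, $\sum_ur_u\nu_u\le\mathrm{OPT}/\sqrt k$. Proposition 1 and (3) give $\mathrm{OPT}\le(1+O(1/K))\,\mathbb E[\mathrm{OFF}]$. The bound on CR follows. □

### C. Proofs of Section 4.3

We first record two properties of the instances. In both, $g_1\le\dots\le g_n$ and $g_j=-g_{n+1-j}$. Call an option *full* if it uses as many resources as its type allows.

**(P1)** Order the resources, and give every request the full option consisting of its earliest eligible resources. Then the resource in position $j$ receives total rate $k+g_{n+1-j}\sqrt k$.

In Instance 1, that resource receives the types with $d\ge j$, whose rates telescope. In Instance 2, it receives $n-j$ pair types.

**(P2)** For every convex Lipschitz function $\psi$, we have $\frac1n\sum_j\psi(g_j)\le\mathbb E\psi(N)$, where $N$ is standard normal.

For Instance 1 this is Jensen's inequality. In Instance 2, the $g_j$ are conditional means of the uniform law on $[-A,A]$, so it suffices to compare that law with the normal. Two laws with equal means are in convex order if the integrals of their quantile functions over $[1-z,1]$ are ordered for every $z$ (Shaked and Shanthikumar 2007, Section 3.A). With $z=1-\Phi(x)$, the required inequality is
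$$H(x):=\phi(x)-A\,\Phi(x)(1-\Phi(x))\ge0.$$
The function $H$ is even and vanishes at $0$ and at infinity. Its derivative is $\phi(x)[A(2\Phi(x)-1)-x]$. On $x\ge0$ the bracket is concave, starts at zero with slope $4/\pi-1>0$, and has one positive root, $x_0=1.270\ldots$ Hence
$$0\le H\le H(x_0)=0.03188\ldots<0.0319. \tag{13}$$

**Proof of Lemma 6.** Extend each decision of the algorithm to a full option, ignoring capacities. Let $\Lambda_u(t)$ be the resulting load, and put $X_u(t)=(\Lambda_u(t)-kt/T)/\sqrt k$. The reward is at most $\sum_u\min\{\Lambda_u(T),k\}$, whose mean is
$$nk-\sqrt k\sum_u\mathbb E[X_u(T)^+].$$
It therefore suffices to show that $\frac1n\sum_u\mathbb E[X_u(T)^+]\ge c^*-o(1)$.

*A test function.* Fix $\eta\in(0,\frac12)$. Define positive functions $\tau$ and $s$ on $[0,1]$ by
$$(\tau^2)'=1-2\tau,\quad\tau(0)=\eta;\qquad(s^2)'=-1-2s^2/\tau,\quad s(1)=\eta.$$
Both are smooth and at least $\eta$. The function $\tau$ is a forward shift of $\sigma$, so $\tau(1)\ge\sigma^*$. With $\lambda=s/\tau$, differentiation gives
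$$s'+\frac1{2s}+\lambda=0,\qquad\big(\sqrt{\tau^2+s^2}\big)'=-\sqrt{1+\lambda^2}. \tag{14}$$
Let $F(\theta,x)=\mathbb E(x+s(\theta)N)^+$ for $\theta\in[0,1]$. Its derivatives of orders one to three are bounded, and
$$F_\theta=s'\phi(x/s),\qquad F_x=\Phi(x/s),\qquad F_{xx}=\phi(x/s)/s.$$

*One round.* Given the history through round $t$, write the probability that $u$ is used next as $(k+b_u\sqrt k)/T$. Then $g_1\le b_u\le g_n$. Since $T=k^2$, the increment of $X_u$ has mean $b_u/T$, second moment $(1+O(k^{-1/2}))/T$, and absolute value at most $k^{-1/2}$. By Taylor's theorem, the conditional mean increment of $F(t/T,X_u(t))$ is
$$\frac1T\Big(F_\theta+b_uF_x+\tfrac12F_{xx}+O(k^{-1/2})\Big), \tag{15}$$
with constants depending only on $n$ and $\eta$.

Put $x_u=X_u(t)/s$. The sum $\sum_ub_u\Phi(x_u)$ is smallest when every request uses its eligible resources with the smallest $x_u$. By (P1), it is therefore at least $\sum_ug_{\pi(u)}\Phi(x_u)$ for some permutation $\pi$. For all real $g$ and $x$,
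$$g\,\Phi(x)-\lambda\phi(x)=\mathbb E\big[(g+\lambda N)\mathbf 1\{N<x\}\big]\ge-\mathbb E(g+\lambda N)^-.$$
Averaging over $u$ and applying (P2) gives
$$\frac1n\sum_ub_u\Phi(x_u)\ge\frac\lambda n\sum_u\phi(x_u)-\frac{\sqrt{1+\lambda^2}}{\sqrt{2\pi}}.$$
Now average (15) over $u$. By the first identity in (14), the terms in $\phi(x_u)$ cancel. The average is at least
$$-\frac1T\Big(\frac{\sqrt{1+\lambda^2}}{\sqrt{2\pi}}+O(k^{-1/2})\Big).$$

*The whole horizon.* Sum over rounds, using $F(0,0)=s(0)/\sqrt{2\pi}$ and the second identity in (14):
$$\frac{\sqrt{2\pi}}n\sum_u\mathbb EF(1,X_u(T))\ge s(0)+\sqrt{\tau(1)^2+\eta^2}-\sqrt{\eta^2+s(0)^2}-o(1)\ge\sigma^*-\eta-o(1).$$
Since $F(1,x)\le x^++\eta/\sqrt{2\pi}$, we obtain
$$\frac1n\sum_u\mathbb E[X_u(T)^+]\ge\frac{\sigma^*-2\eta}{\sqrt{2\pi}}-o(1),$$
uniformly over algorithms. As $\eta$ was arbitrary, the lemma follows. □

**Proof of Lemma 7.** The private counts, centered and divided by $\sqrt k$, converge jointly to independent standard normals. They have bounded second moments, so expectations of Lipschitz functions of them converge. Each of the finitely many flexible counts differs from its mean by $O(k^{1/4})$ in expectation.

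Let $N_{(1)}\le\dots\le N_{(n)}$ be the limiting normals in order, and let $F_n$ be their empirical distribution function. Put
$$\Delta=\int_0^1|F_n^{-1}-\Phi^{-1}|=\int_{\mathbb R}|F_n-\Phi|.$$
A square contains its inscribed disc, so $(2\Phi(x)-1)^2\ge1-e^{-x^2/2}$. Equivalently, $\Phi(1-\Phi)\le\frac14e^{-x^2/2}$. Hence
$$\mathbb E\Delta\le n^{-1/2}\int_{\mathbb R}\sqrt{\Phi(1-\Phi)}\le\sqrt{\pi/n}.$$

*Instance 1.* Order the resources by increasing private count, assign requests as in (P1), and delete the excess. The expected excess, divided by $n\sqrt k$, converges to $\frac1n\sum_j\mathbb E(N_{(j)}-g_j)^+$. The differences $N_{(j)}-g_j$ have total mean zero, so this limit equals
$$\frac1{2n}\sum_j\mathbb E|N_{(j)}-g_j|\le\frac12\mathbb E\Delta\le n^{-1/2}.$$

*Instance 2.* Ignore the type that can only be rejected. By the deficiency form of Hall's theorem, the number of unserved requests is the maximum, over $S\subseteq U$, of the number of requests with all eligible resources in $S$, minus $k|S|$.

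For $|S|=zn$, this difference has mean $-Az(1-z)\,n\sqrt k$. The sum of the $zn$ largest normals is at most $n(\phi(x)+\Delta)$, where $z=1-\Phi(x)$. So the expected deficiency, divided by $n\sqrt k$, has limit at most $\max H+\mathbb E\Delta$. Now apply (13). □

**Proof of Theorem 2.** Lemmas 6 and 7 bound every online ratio by $1-(c^*-e_n-o(1))/\sqrt k$. For the first bound, use Instance 1 with $n=W$. For the second, use Instance 2 with $n$ arbitrarily large, and note that $c^*-0.0319>0.1571$. For noninteger $k$, use capacity $\lceil k\rceil$. □

**Proof of Proposition 3.** Fix $T\ge k$, a small $p>0$ and a large integer $B$. There is one resource of capacity $k$ for each tuple $(S_1,\dots,S_B)$ of $k$-subsets of $\{1,\dots,T\}$. Option $(b,j)$ takes one unit, with reward one, from every resource with $j\in S_b$. Independently for each $b$, a request's menu contains with probability $p$ one option $(b,j)$, where $j$ is uniform. It also contains all deletions of these options.

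As $B\to\infty$, with probability tending to one there is an index $b$ such that request $t$ is offered $(b,t)$ for every $t$. The offline optimum then fills all resources.

Extend each nonempty online decision to an offered option $(b,j)$. With probability at least $1-T^2p$, no request is offered an index $b$ that was chosen earlier. On this event the chosen indices are distinct, so a uniformly random resource has load stochastically at most $\mathrm{Bin}(T,k/T)$. As $B\to\infty$, the ratio is therefore at most
$$\frac{\mathbb E\min\{\mathrm{Bin}(T,k/T),k\}}{k}+T^2p+o(1).$$
Let $p\to0$ and then $T\to\infty$. □
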